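# The Shortest Search Trajectories for Partly Convex Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz function on the product of an $n$-dimensional ball and a $d$-dimensional cube, convex in the first $n$ variables, is minimized by a method that moves along a curve and sees the function only near that curve. For fixed $n,d\ge1$ we find the least worst-case length needed to reach an $\varepsilon$-optimal point. As $\varepsilon\to0$, its order is $\varepsilon^{1-d}$ if $n\le d-2$, $\varepsilon^{1-d}\ln(1/\varepsilon)$ if $n=d-1$, and $\varepsilon^{-d+d/(n+d)}$ if $n\ge d$. The lower bounds hold for randomized methods. They are attained by a deterministic algorithm that uses $O(\varepsilon^{-d})$ function values. Following a quasioptimal trajectory along a prescribed chain requires length of order at least $\varepsilon^{-d}$ in the worst case. This order is optimal among all methods when $n\ge d\log_2(1/\varepsilon)$.

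**Key words.** Global optimization, trajectory algorithms, partly convex functions, path length, lower bounds.

## 1. Introduction

We study the problem

$$F(y,z)\to\min_{(y,z)\in X},\qquad X=Y\times Z. \tag{1}$$

ASSUMPTION 1.1. *$Y$ is the closed unit ball of $\mathbb R^n$ and $Z=[0,1]^d$, where $n,d\ge1$. The function $F$ belongs to the class $\mathfrak F$ of functions that are 1-Lipschitz on $X$ in the Euclidean norm and convex in $y$ for every $z$.*

Write

$$X_0^\varepsilon=\{x\in X\mid F(x)\le\min_X F+\varepsilon\},\qquad Y^\beta(z)=\{y\in Y\mid F(y,z)\le\min_Y F(\cdot,z)+\beta\}.$$

Sturua and Zavriev [1] solve (1) by producing a curve that is certain to meet $X_0^\varepsilon$. Their curve passes through a chain of points $z$ filling $Z$, while subgradient steps keep $y$ near $Y^\beta(z)$. We ask how short such a search curve can be if any method of generating it is allowed. Length is the natural cost when the variables must be changed continuously. It also bounds from below the number of iterations of any scheme with bounded steps.

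DEFINITION 1.2. A *trajectory method* assigns to every $F\in\mathfrak F$ a rectifiable curve $\Gamma_F:[0,1]\to X$, in such a way that $\Gamma_{F'}=\Gamma_F$ whenever $F'=F$ on a neighbourhood of $\Gamma_F$ in $X$. A *randomized* method is a random choice of such a rule, with $\Gamma_F$ a random curve for each $F$. It is an *$\varepsilon$-method* if, for every $F\in\mathfrak F$, the curve $\Gamma_F$ meets $X_0^\varepsilon$ with probability at least $1/2$. Set

$$\mathcal L_{n,d}(\varepsilon)=\inf_{\varepsilon\text{-methods}}\ \sup_{F\in\mathfrak F}\ \mathbf E\operatorname{len}\Gamma_F. \qquad\square$$

Thus a method may use values, whole subdifferentials or any other local information, at every point of its curve and free of charge. Differential equations driven by such information are covered, and so are their finite-difference versions with the iterates joined by segments.

Below, $c$ and $C$ are positive constants depending only on $n$ and $d$, while $c_d$ and $C_d$ depend only on $d$. Their values may change from line to line.

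THEOREM 1.3. *Fix $n,d\ge1$. For all sufficiently small $\varepsilon>0$ we have $c\,\ell(\varepsilon)\le\mathcal L_{n,d}(\varepsilon)\le C\,\ell(\varepsilon)$, where*

$$\ell(\varepsilon)=\begin{cases}\varepsilon^{1-d},& n\le d-2,\\[2pt] \varepsilon^{1-d}\ln(2/\varepsilon),& n=d-1,\\[2pt] \varepsilon^{-d+d/(n+d)},& n\ge d.\end{cases}$$

*The upper bound is attained by a deterministic method that uses at most $C\varepsilon^{-d}$ values of $F$ and no other information.*

So up to $d-2$ convex variables cost only a constant factor. With $d-1$ of them a logarithm appears, and with $d$ of them the exponent jumps by $1/2$.

THEOREM 1.4. *Let $0<\varepsilon\le1/400$. Then $\mathcal L_{n,d}(\varepsilon)\le C_d\varepsilon^{-d}$ for every $n$, and $\mathcal L_{n,d}(\varepsilon)\ge c_d\varepsilon^{-d}$ for $n\ge d\log_2(1/\varepsilon)$.*

Classical complexity bounds for Lipschitz and for convex minimization count evaluations (see [2, 3]). Length has been estimated for descent curves of convex and quasiconvex functions [4, 5] and for the pursuit of nested convex sets [6]. Ordering a batch of evaluations along a travelling salesman tour is used in Bayesian optimization [7], and the worst-case order of such tours goes back to Few [8]. We know of no earlier determination of the optimal length for (1).

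All our lower bounds on $\mathcal L_{n,d}$ rest on one lemma. It adapts the classical device of hiding a narrow well [2] so that convexity in $y$ is preserved.

LEMMA 1.5. *Let finitely many points $(y_a,z_a)\in X$ and numbers $\sigma_a\ge1$, $a\in A$, satisfy*

$$\|y_{a'}-y_a\|\le\sigma_a\|z_{a'}-z_a\|\qquad\forall a,a'\in A. \tag{2}$$

*Set*

$$U_a=\{(y,z)\in X\mid \|y-y_a\|\le6\varepsilon\sigma_a,\ \|z-z_a\|\le3\varepsilon\}.$$

*There is $F\in\mathfrak F$ such that, for every $\varepsilon$-method and every $a$, the curve $\Gamma_F$ meets $U_a$ with probability at least $1/2$. In particular, if the sets $U_a$ are at mutual distances at least $\rho$, then*

$$\mathcal L_{n,d}(\varepsilon)\ge\rho\,(|A|/2-1). \tag{3}$$

*Proof.* The function

$$G(y,z)=\max_{a\in A}\big(\|y-y_a\|/\sigma_a-\|z-z_a\|\big) \tag{4}$$

is convex in $y$ and $\sqrt2$-Lipschitz. By (2), it vanishes at every $(y_a,z_a)$. The functions

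$$F=\tfrac12\max(G,3\varepsilon),\qquad F_a=\tfrac12\max\big(G,\min(3\varepsilon,\|z-z_a\|)\big)$$

belong to $\mathfrak F$. Outside $U_a$ we have $\|z-z_a\|>3\varepsilon$ or $G>3\varepsilon$, so there $F_a=F\ge3\varepsilon/2$. Since $F_a(y_a,z_a)=0$, all $\varepsilon$-optimal points of $F_a$ lie in $U_a$.

If $\Gamma_F$ misses the closed set $U_a$, then $\Gamma_{F_a}=\Gamma_F$, and the method fails on $F_a$. This has probability at most $1/2$. Finally, a curve that meets $V$ sets at mutual distances at least $\rho$ has length at least $\rho(V-1)$. Taking expectations gives (3). $\square$

Section 2 treats searches along a chain. Section 3 gives the algorithm of Theorem 1.3; its routing lemma is proved in the Appendix. Section 4 contains the examples that prove the lower bounds in both theorems.

## 2. The Search along a Prescribed Chain

Following [1], call $z^1,\dots,z^N\in Z$ a *$\gamma$-chain* if every point of $Z$ is at distance less than $\gamma$ from some $z^i$, and $\|z^{i+1}-z^i\|<2\gamma$ for all $i<N$. A sequence $(y^i,z^i)$ over such a chain is an *$(\alpha,\beta,\gamma)$-quasioptimal trajectory* if each $y^i$ is within distance $\alpha^{1/2}$ of $Y^\beta(z^i)$. By [1, Lemma 1.5], it meets $X_0^\varepsilon$ when

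$$\alpha^{1/2}+\beta+\gamma\le\varepsilon. \tag{5}$$

The next bound holds however the trajectory is computed. In particular, no weakening of the step size conditions in [1] can affect it.

PROPOSITION 2.1. *Let (5) hold with $\varepsilon\le1/20$. For every $n\ge1$ and every $\gamma$-chain there is $F\in\mathfrak F$ for which each $(\alpha,\beta,\gamma)$-quasioptimal trajectory over this chain has length at least $c_d\varepsilon^{-d}$.*

*Proof.* For each point of $10\varepsilon\mathbb Z^d\cap Z$ choose a node of the chain within distance $\varepsilon$. This gives at least $(10\varepsilon)^{-d}$ nodes at mutual distances at least $8\varepsilon$. List them as $z_1,z_2,\dots$ in the order of the chain.

Put $y_a=(-1)^ae_1$, where $e_1$ is the first coordinate vector, and $\sigma_a=1/(4\varepsilon)$. Then (2) holds. Take $F=\frac12\max(G,0)$ with $G$ from (4). We have $F(y_a,z_a)=0$ and $F(y,z_a)\ge2\varepsilon\|y-y_a\|$. Hence at $z_a$ the trajectory is within $1/2+\varepsilon\le3/4$ of $y_a$. It therefore travels at least $1/2$ between $z_a$ and $z_{a+1}$. $\square$

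The order $\varepsilon^{-d}$ is achieved, uniformly in $n$, by a regularized continuous-time version of the algorithm in [1].

THEOREM 2.2. *For every $n$ and $0<\varepsilon\le1$ there is a deterministic $\varepsilon$-method whose curves have length at most $C_d\varepsilon^{-d}$.*

*Proof.* Put $\mu=\varepsilon/3$. Let $f_z(y)=F(y,z)+\mu\|y\|^2/2$ on $Y$, and $f_z=+\infty$ outside $Y$. We use the following facts about the flow of a closed convex function [9, Chapter III]. For every initial point in $Y$, the inclusion

$$\dot y\in-\partial f_z(y) \tag{6}$$

has a unique absolutely continuous solution. The gap $g(t)=f_z(y(t))-\min f_z$ is absolutely continuous, and $\dot g=-\|\dot y\|^2$ almost everywhere.

Strong convexity gives $\|\dot y\|^2\ge2\mu g$. So a *run* of (6) for time $1/\mu$ multiplies the gap by at most $e^{-2}$. By the Cauchy–Schwarz inequality, the length of the run is at most $(g(0)/\mu)^{1/2}$.

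Take a $\mu$-chain with $N\le C_d\mu^{-d}$ nodes, obtained by traversing a grid. Start at $(0,z^1)$, where the gap is at most 1, and make $\lceil\ln(1/\mu)\rceil$ runs. Their total length is at most $2\mu^{-1/2}$, and they bring the gap below $\mu$. Then repeatedly move to the next node with $y$ fixed and make one run. After each move the gap is at most $5\mu$. The run has length at most $\sqrt5$ and brings the gap below $\mu$ again. The total length is at most $C_d\varepsilon^{-d}$.

Let $(y^*,z^*)$ solve (1), and choose $i$ with $\|z^i-z^*\|<\mu$. After the last run at $z^i$,

$$F(y,z^i)\le f_{z^i}(y^*)+\mu\le F(y^*,z^*)+\tfrac52\mu<\min_XF+\varepsilon.$$

Finally, subdifferentials are determined locally and solutions of (6) are unique, so this rule satisfies Definition 1.2. $\square$

## 3. The Multilevel Optimization Algorithm

To do better for fixed $n$, we pass over $Z$ several times, at increasing resolution. Each pass tells us roughly where the next evaluations must be made, and the remaining freedom is used to shorten the route.

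Write $A\succeq B$ if $A$ contains a translate of $B$. For $\beta>0$ and $\lambda\ge1$,

$$Y^\beta(z)\subset Y^{\beta+2\|z-z'\|}(z'),\qquad Y^\beta(z)\succeq\lambda^{-1}Y^{\lambda\beta}(z). \tag{7}$$

The first relation follows from the Lipschitz condition. The second follows by contracting towards a minimizer of $F(\cdot,z)$.

Ellipsoids denoted by $E$ or $E'$ are nondegenerate and centred at the origin. By John's theorem [10], every convex body $K\subset\mathbb R^n$ satisfies $u+E\subset K\subset u+nE$ for some $u$ and $E$.

For $j\ge0$, divide $Z$ into $2^{jd}$ equal cubes, called the cubes of *generation* $j$. Let $z_Q$ denote the centre of a cube $Q$. Set

$$\kappa=1/(40n),\qquad\tau=\kappa/8.$$

DEFINITION 3.1. A *frame* for a cube $Q$ of diameter $t$ is a pair $(u,E)$ such that

$$Y^{2t}(z_Q)\subset u+E,\qquad Y^t(z_Q)\succeq\kappa E.$$

For each pair $(u,E)$ fix a covering of $u+E$ by at most $(1+2/\tau)^n$ sets $g+\tau E$ with $g\in u+E$. Those sets of the covering that lie in $Y$ are the *probes* of $Q$. $\square$

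Note that every translate of $2\tau E$ lying in $Y^{2t}(z_Q)$ contains a probe, namely a set of the covering that contains its centre.

LEMMA 3.2. *Let $Q$ have diameter $t$ and frame $(u,E)$, and let a finite set $P\subset Y$ meet every probe of $Q$. Then $P$ meets $Y^t(z_Q)$. Moreover, the values of $F(\cdot,z_Q)$ on $P$ determine a frame for each of the $2^d$ subcubes of $Q$ in the next generation.*

*Proof.* The first claim holds because $2\tau\le\kappa$. Put

$$v=\min_{y\in P}F(y,z_Q),\qquad S=\{y\in Y\mid F(y,z_Q)\le v+t\},\qquad K=\operatorname{conv}(P\cap S).$$

Then $Y^t(z_Q)\subset S\subset Y^{2t}(z_Q)$, and $K$ is determined by the observed values.

Choose $w$ with $w+\kappa E\subset S$, and let $x\in\frac12(w+S)$. By convexity, $x+4\tau E\subset S$. Every closed half-space containing $x$ contains a translate of $2\tau E$ lying in $x+4\tau E$. It therefore contains a point of $P\cap S$. This shows that $x\in K$. By (7),

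$$K\succeq\tfrac12S\succeq\tfrac14Y^{2t}(z_Q).$$

Choose $u',E'$ with $u'+E'\subset K\subset u'+nE'$. The set $Y^{2t}(z_Q)$ contains $u'$ and lies in a translate of $4nE'$. Hence

$$u'+E'\subset Y^{2t}(z_Q)\subset u'+8nE'.$$

A subcube has diameter $t/2$, and its centre $z'$ is at distance $t/4$ from $z_Q$. By (7),

$$Y^t(z')\subset Y^{2t}(z_Q)\subset Y^{5t/2}(z'),\qquad Y^{t/2}(z')\succeq\tfrac15E'=\kappa\cdot8nE'.$$

Thus $(u',8nE')$ is a frame for the subcube. $\square$

LEMMA 3.3. *Suppose that frames are given for all cubes $Q$ of generation $j$. There exist*

(i) *sets $P_Q\subset Y$ of at most $C$ points, with $P_Q$ meeting every probe of $Q$;*

(ii) *a closed polygonal line in $X$, of length at most $C\ell(2^{-j})$, through $(0,z_Z)$ and all the points $(y,z_Q)$, $y\in P_Q$.*

We postpone the proof to Section 6. The conclusion refers only to the frames. So we may fix one choice of the sets and of the line for each system of frames, and this choice requires no further knowledge of $F$.

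The algorithm starts at $(0,z_Z)$ with the pair $(0,Y)$. This pair is a frame for $Z$, since $Y^2(z_Z)=Y$ and hence $Y^1(z_Z)\succeq Y/2$. For $j=0,1,\dots$ it performs three steps.

1. Traverse the line of Lemma 3.3, evaluating $F$ at the points $(y,z_Q)$, $y\in P_Q$.
2. If $\sqrt d\,2^{-j}\le\varepsilon/2$, stop and report the best point evaluated.
3. Otherwise obtain frames for generation $j+1$ from Lemma 3.2.

THEOREM 3.4. *Under Assumption 1.1 and for $0<\varepsilon\le1$, the reported point belongs to $X_0^\varepsilon$. The algorithm uses at most $C\varepsilon^{-d}$ values of $F$, and its curve has length at most $C\ell(\varepsilon)$.*

*Proof.* Let $(y^*,z^*)$ solve (1). Let $Q$ be a cube of the last generation containing $z^*$, and let $t\le\varepsilon/2$ be its diameter. By Lemma 3.2, some $y\in P_Q$ satisfies

$$F(y,z_Q)\le F(y^*,z_Q)+t\le F(y^*,z^*)+3t/2.$$

The last generation has $2^j\le C/\varepsilon$. In all three cases $\ell(2^{-j-1})\ge\sqrt2\,\ell(2^{-j})$. So the bounds $C\ell(2^{-j})$ on the lengths, and $C2^{jd}$ on the numbers of values, sum to at most a constant multiple of their last terms. $\square$

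## 4. Worst-Case Examples

Examples 4.1, 4.3 and 4.4 prove the lower bounds of Theorem 1.3. In them $\varepsilon$ is small in terms of $n$ and $d$. Example 4.2 proves the lower bound of Theorem 1.4.

EXAMPLE 4.1 (any $n$). Let $z_a$ range over $7\varepsilon\mathbb Z^d\cap Z$, with $y_a=0$ and $\sigma_a=1$. The sets $U_a$ are at mutual distances at least $\varepsilon$, and (3) gives

$$\mathcal L_{n,d}(\varepsilon)\ge c\,\varepsilon^{1-d}.$$

Applying the proof of Lemma 1.5 to the set of evaluation points shows also that the number of values in Theorem 3.4 has optimal order.

EXAMPLE 4.2 ($n\ge d\log_2(1/\varepsilon)$, $\varepsilon\le1/400$). Let $z_a$ range over $96\varepsilon\mathbb Z^d\cap Z$, so that

$$4\le(96\varepsilon)^{-d}\le|A|\le\varepsilon^{-d}\le2^n.$$

By comparison of volumes, a maximal subset of $Y$ with mutual distances at least $1/2$ has at least $2^n$ points. Take distinct points $y_a$ from it, and put $\sigma_a=1/(48\varepsilon)$. Then (2) holds, and the sets $U_a$ are at mutual distances at least $1/4$. By (3),

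$$\mathcal L_{n,d}(\varepsilon)\ge c_d\,\varepsilon^{-d}.$$

EXAMPLE 4.3 ($n\ge d$). Here we spread the wells evenly through $X$. Put $\delta=\varepsilon^{d/(n+d)}\ge\varepsilon$, and let $\|v\|_*$ be the distance from $v$ to $\mathbb Z^n$. For an $n\times d$ matrix $M$ with entries in $[0,1]$, set

$$W=\{w\in\mathbb Z^d\setminus\{0\}\mid\|w\|\le7\delta/\varepsilon,\ \|\delta Mw\|_*\le13n\delta\}.$$

We first choose $M$ so that $|W|\le C$.

If $n=d$, take the identity matrix. Then $\delta^2=\varepsilon$. For $w\in W$, the point $\delta w$ lies within $13n\delta$ of an integer point of norm at most 8. This leaves at most $C$ possibilities for $w$.

If $n>d$, take independent entries, uniform on $[0,1]$. Fix $w\ne0$, and condition on all columns of $M$ except the one corresponding to a largest coordinate of $w$ in absolute value. The coordinates of $\delta Mw$ are then independent and uniform on intervals of length $\delta\|w\|_\infty$. Each is within $13n\delta$ of an integer with probability at most $C(\delta+\|w\|^{-1})$. Hence

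$$\mathbf E|W|\le C\delta^n(\delta/\varepsilon)^d+C\sum_{w\in\mathbb Z^d\setminus\{0\}}\|w\|^{-n}\le C,$$

and a suitable $M$ exists.

Now consider the points $z_k=\varepsilon k\in Z$, $k\in\mathbb Z^d$. By averaging over $s\in[0,1]^n$, there is $s$ such that $\|\delta Mk+s\|_*\le1/4$ for at least $c\varepsilon^{-d}$ of them. For these $k$, let $y_k$ be the representative of $\delta Mk+s$ modulo $\mathbb Z^n$ with $\|y_k\|\le1/4$. Then

$$\|y_k-y_{k'}\|=\|\delta M(k-k')\|_*\le n\delta\|k-k'\|.$$

Thus (2) holds with $\sigma_k=n\delta/\varepsilon$.

If distinct $U_k$ and $U_{k'}$ are at distance less than $\delta$, then $\|z_k-z_{k'}\|\le7\delta$ and $\|y_k-y_{k'}\|\le13n\delta$. This means that $k-k'\in W$. A greedy choice therefore retains a fraction at least $1/(|W|+1)$ of the sets, at mutual distances at least $\delta$. By (3),

$$\mathcal L_{n,d}(\varepsilon)\ge c\,\delta\varepsilon^{-d}=c\,\varepsilon^{-d+d/(n+d)}.$$

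EXAMPLE 4.4 ($n=d-1$). We place wells on about $\ln(1/\varepsilon)$ scales. Each scale forces length $c\varepsilon^{1-d}$, and the construction prevents different scales from sharing that length.

*The function $\eta$.* Write $z=(z',z_d)$ with $z'\in\mathbb R^n$. Fix a Lipschitz map $\psi:\mathbb R^d\to\mathbb R^n$ such that

$$\psi(z)=\begin{cases}z',&\|z\|\le1,\\ 4e_1,&2\le\|z\|\le3,\\ 0,&\|z\|\ge4.\end{cases}$$

Let $\Lambda\ge4$ bound both $\sup\|\psi\|$ and the Lipschitz constant of $\psi$. Put $q=100\Lambda$ and

$$r_j=\varepsilon^{1/2}q^{-3j},\qquad\delta_j=q^{-2j},\qquad s_j=\delta_j/r_j=\varepsilon^{-1/2}q^j,\qquad j=1,\dots,J.$$

Here $J$ is the largest integer with $r_J\ge\varepsilon^{3/4}$, so $J\ge c\ln(1/\varepsilon)$.

Let $H_j=\{z\mid z_d\in10r_j\mathbb Z\}$. Let $O_j$ consist of the points $o\in10r_j\mathbb Z^d$ for which the ball of radius $4r_j$ about $o$ lies in $Z$ and is at distance at least $q^{i-j}r_i$ from $H_i$ for every $i<j$. Note that $O_j\subset H_j$.

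The condition involving $H_i$ excludes only last coordinates within $2q^{i-j}r_i$ of $10r_i\mathbb Z$. At most $1/r_i$ hyperplanes are relevant, and each excludes at most $q^{i-j}r_i/r_j$ values. In all, at most $1/((q-1)r_j)$ values are excluded out of at least $1/(20r_j)$. Hence

$$|O_j|\ge c\,r_j^{-d}. \tag{8}$$

Define

$$\eta_j(z)=\delta_j\sum_{o\in O_j}\psi\Big(\frac{z-o}{r_j}\Big),\qquad\eta=\sum_{j=1}^J\eta_j.$$

The terms of $\eta_j$ have disjoint supports. So $\|\eta_j\|\le\Lambda\delta_j$, and $\eta_j$ is $\Lambda s_j$-Lipschitz. In particular, $\eta$ takes values in $Y$.

The sum $\sum_{i<j}\eta_i$ has Lipschitz constant at most $\Lambda s_j/(q-1)$. For $i>j$, the function $\eta_i$ vanishes within distance $q^{j-i}r_j$ of $H_j$, whence

$$\|\eta_i(z)\|\le\Lambda\delta_i\,\frac{\operatorname{dist}(z,H_j)}{q^{j-i}r_j}=\Lambda q^{j-i}s_j\operatorname{dist}(z,H_j).$$

Adding these estimates, we obtain

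$$\big\|\eta(z)-\eta(\bar z)-\big(\eta_j(z)-\eta_j(\bar z)\big)\big\|\le\tfrac1{10}s_j\|z-\bar z\|\qquad\forall\bar z\in H_j,\ z\in\mathbb R^d. \tag{9}$$

*The wells.* The wells of level $j$ with centre $o\in O_j$ are given by

$$z_a=o+(30\Lambda\varepsilon k,0),\qquad y_a=\eta(z_a),\qquad\sigma_a=2\Lambda s_j,$$

where $k\in\mathbb Z^n$ and $30\Lambda\varepsilon\|k\|\le r_j$. Since $z_a\in H_j$, inequality (9) gives (2) for the wells of all levels together. By (8), the number $N_j$ of wells of level $j$ satisfies

$$N_j\ge c\,r_j^{-d}(r_j/\varepsilon)^{d-1}=c\,\varepsilon^{1-d}/r_j. \tag{10}$$

For two wells of level $j$ with the same centre, (9) gives $\|y_a-y_{a'}\|\ge27\Lambda s_j\varepsilon$. Each of $U_a$ and $U_{a'}$ has radius $12\Lambda s_j\varepsilon$ in $y$, so these sets are at distance more than $s_j\varepsilon$. Sets of level $j$ with different centres are disjoint as well, because their projections to $Z$ are disjoint.

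*The cost of one passage.* The closed sets

$$\Sigma_j=\{(y,z)\in X\mid\delta_j\le\|y-\eta(z)\|\le7\delta_j\}$$

are pairwise disjoint. We claim that every arc joining $U_a$ to $U_{a'}$, for distinct wells $a,a'$ of level $j$, satisfies

$$\int_{\rm arc}\big(q^{-4j}+\mathbf 1_{\Sigma_j}\big)\,ds\ge r_j, \tag{11}$$

where $ds$ is arc length.

This is clear if the arc has length at least $s_j\varepsilon=q^{4j}r_j$. Suppose that it is shorter, and let $o$ be the centre of $a$. Then $a'$ has a different centre. So the arc passes from $\|z-o\|\le2r_j$ to $\|z-o\|\ge3r_j$, and a part of it of length at least $r_j$ has $2r_j\le\|z-o\|\le3r_j$. On that part, (9) gives

$$3\delta_j\le\|\eta(z)-\eta(o)\|\le5\delta_j.$$

On the other hand, (9) gives $\|y_a-\eta(o)\|\le1.1\delta_j$. Since $s_j\varepsilon\le\delta_j\varepsilon^{1/4}$, along the whole arc

$$\|y-\eta(o)\|\le1.1\delta_j+(12\Lambda+1)s_j\varepsilon\le2\delta_j.$$

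Hence that part of the arc lies in $\Sigma_j$, which proves (11).

*Summation.* Let $F$ be the function of Lemma 1.5, and let $\Gamma_F$ meet $V_j$ sets $U_a$ of level $j$. Apply (11) to the arcs between consecutive first visits to these sets, and sum over $j$. Since $\sum_j(q^{-4j}+\mathbf 1_{\Sigma_j})\le2$ everywhere,

$$2\operatorname{len}\Gamma_F\ge\sum_{j=1}^Jr_j(V_j-1).$$

For an $\varepsilon$-method, $\mathbf EV_j\ge N_j/2$. Now (10) yields

$$\mathcal L_{n,d}(\varepsilon)\ge c\,J\varepsilon^{1-d}\ge c\,\varepsilon^{1-d}\ln(2/\varepsilon).$$

Together with Theorems 2.2 and 3.4, these examples prove Theorems 1.3 and 1.4. $\square$

## 5. Conclusion

For fixed $n$ and $d$, a search on quasioptimal trajectories over a prescribed chain is longer than necessary by a power of $1/\varepsilon$ in the worst case. For $n=d=1$, the dimensions of the numerical examples in [1], the length $\varepsilon^{-1}$ can be reduced to $\varepsilon^{-1/2}$ and no further. When $n\ge d\log_2(1/\varepsilon)$, one pass along a chain has optimal order.

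The algorithm of Section 3 serves to establish the order in $\varepsilon$. Its constants grow rapidly with $n$, and we have not estimated the arithmetic work needed to plan its tours. We have also not determined $\mathcal L_{n,d}(\varepsilon)$ with constants independent of $n$ when $n$ grows more slowly than $\ln(1/\varepsilon)$.

## 6. Appendix

This section proves Lemma 3.3. For $n<d$ the point is to let many cubes use exactly the same values of $y$. We arrange this by choosing from each probe the first point of one common random sequence. This is the min-wise sampling idea of Broder [11].

Let $p_1,p_2,\dots$ be independent and uniform in $Y$. For a convex body $B\subset Y$, let $p(B)$ be the first of them that lies in $B$.

LEMMA 6.1. *Let $K\subset Y$ be a convex body and let $0<\theta\le1$. Let $\mathfrak B$ be a finite family of convex bodies $B\subset K$ with $B\succeq\theta K$. Then the expected number of distinct points $p(B)$, $B\in\mathfrak B$, is at most $C\theta^{-n}$.*

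*Proof.* Discarding the points outside $K$, we may assume that the $p_i$ are uniform in $K$. After an affine change of variables, $K$ contains a unit ball and lies in a ball of radius $n$. Every $B\in\mathfrak B$ then contains a ball $D_g$ of radius $\theta/2$ centred at some $g\in\theta n^{-1/2}\mathbb Z^n$.

If $p_{i+1}=p(B)$, the convex hull of $p_{i+1}$ and $D_g$ contains none of $p_1,\dots,p_i$. This hull contains $D_g$, and also a cone of height $\|p_{i+1}-g\|$ over a central section of $D_g$. So its volume is at least

$$c\,\theta^n\big(1+\|p_{i+1}-g\|/\theta\big)\operatorname{vol}K.$$

Condition on $p_{i+1}$ and sum over the lattice points $g$ with $D_g\subset K$. For $i\ge\theta^{-n}$, the probability that $p_{i+1}=p(B)$ for some $B\in\mathfrak B$ is at most

$$\sum_g\exp\big(-ci\theta^n(1+\|p_{i+1}-g\|/\theta)\big)\le e^{-ci\theta^n}\sum_ge^{-c\|p_{i+1}-g\|/\theta}\le Ce^{-ci\theta^n}.$$

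For smaller $i$, bound this probability by 1. Summing over $i$ gives the result. $\square$

*Proof of Lemma 3.3.* Suppose first that $n\ge d$. Choose any point from each probe. There are $N\le C2^{jd}$ points to visit in $X\subset\mathbb R^{n+d}$, including $(0,z_Z)$. Any $N$ points of a unit cube in $\mathbb R^m$, $m\ge2$, can be joined by a closed polygonal line with these points as vertices and of length at most $C_mN^{1-1/m}$ [8]. After rescaling, this gives a tour of length at most $C\ell(2^{-j})$. It lies in $X$ by convexity.

Now let $n<d$. Put

$$P_Q=\{p(B)\mid B\text{ is a probe of }Q\}.$$

For a cube $R$ of generation $i\le j$, let $P_R$ be the union of the sets $P_Q$ over the cubes $Q\subset R$ of generation $j$. We show that

$$\mathbf E|P_R|\le Ck^n,\qquad k=2^{j-i}. \tag{12}$$

Let $t=\sqrt d\,2^{-j}$. Set $S=Y^{2kt}(z_R)$ and $W=S-S$, and fix $w\in S$. Consider a cube $Q\subset R$ with frame $(u,E)$. Since $\|z_Q-z_R\|\le kt/2$, relation (7) gives

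$$Y^t(z_Q)\subset S\subset Y^{3kt}(z_Q).$$

By Definition 3.1 and (7), it follows that $3kE\succeq S\succeq\kappa E$. Therefore

$$2\kappa E\subset W\subset6kE.$$

The set $u+E$ meets $S$, and the probes of $Q$ lie in $u+2E$. So they lie in $S+3E$, and hence in the convex body

$$K=Y\cap\big(w+2\kappa^{-1}W\big),$$

which does not depend on $Q$. Moreover, $K-w\subset12k\kappa^{-1}E$. Thus every probe of $Q$ contains a translate of $\theta K$, with $\theta=\tau\kappa/(12k)$. Lemma 6.1 now gives (12).

We join the evaluation points by a connected graph. For each cube $R$ of generation $i$, $1\le i\le j$, and each $y\in P_R$, take the segment from $(y,z_R)$ to $(y,z_{R'})$, where $R'$ is the cube of generation $i-1$ containing $R$. For each $y\in P_Z$, take also the segment from $(y,z_Z)$ to $(0,z_Z)$. By (12), the expected total length of these segments is at most

$$C\sum_{i=0}^j2^{id}\,2^{-i}\,2^{(j-i)n}=C\,2^{j(d-1)}\sum_{m=0}^j2^{-m(d-1-n)}.$$

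The last sum is at most 2 if $n\le d-2$, and it equals $j+1$ if $n=d-1$. Hence some realization of the points gives a graph of length at most $C\ell(2^{-j})$. Traversing each segment twice gives the required closed line. $\square$
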